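# The Augmented Lagrangian with Scalar Eigenvalue Multipliers in Nonlinear Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix inequality is equivalent to nonsmooth scalar inequalities on the ordered eigenvalues. We apply the classical method of multipliers to these inequalities, with ordered initial multipliers and exactly solved subproblems. For large penalty parameters the method converges under a second order condition that is strictly weaker than sufficiency at a single multiplier, and whose nonstrict form is necessary. In particular, it solves problems on which the matrix multiplier method fails for every fixed penalty parameter. Under strict complementarity we find its exact rate near relatively interior multipliers satisfying the second order condition. For minimizing the largest eigenvalue of a continuous matrix function on a compact set, the objective errors are summable for every penalty parameter.

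**Key words:** semidefinite programming, augmented Lagrangian, eigenvalue constraints, majorization.

## 1 Introduction

For scalar constraints $c(x)\ge0$, the method of multipliers [10] alternates the minimization of $f(x)+\frac1{2\tau}(\|[u-\tau c(x)]_+\|^2-\|u\|^2)$ with the update $u\leftarrow[u-\tau c(x)]_+$. Consider now the problem

$$\min\ f(x)\quad\text{s.t.}\quad C(x)\succeq0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $C:\mathbf R^n\to\mathcal S^m$ are twice continuously differentiable. The accepted extension of the method minimizes

$$F(x,U,\tau)=f(x)+\frac1{2\tau}\Big(\|[U-\tau C(x)]_+\|^2-\|U\|^2\Big) \tag{1.2}$$

and updates $U\leftarrow[U-\tau C(x)]_+$, where $[\cdot]_+$ is now the projection onto the semidefinite cone. We call this the *matrix method*.

Before introducing (1.2), Sun, Zhang and Wu [15] mention a more direct route, namely to impose $\lambda_i(C(x))\ge0$ for $i=1,\dots,m$. They set it aside because eigenvalues are not differentiable, so the classical theory does not apply. We ask whether the classical *algorithm* works nevertheless. It minimizes

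$$G(x,u,\tau)=f(x)+\frac1{2\tau}\sum_{i=1}^m\Big([u_i-\tau\lambda_i(C(x))]_+^2-u_i^2\Big) \tag{1.3}$$

and updates $u\leftarrow[u-\tau\lambda(C(x))]_+$. We call this the *eigenvalue method*.

There is reason for doubt. If the kernel of $C$ at a solution has dimension $d$, a Lagrange multiplier has $d(d+1)/2$ relevant entries. Only $d$ of the scalars $u_i$ are active, and they retain nothing about eigenvectors. It turns out that the kinks of $G$ supply the missing information: a vector $u$ acts for all matrices whose spectrum it majorizes.

The matrix method has been studied extensively since [15]. Sun, Sun and Zhang [14] removed strict complementarity, assuming nondegeneracy and the strong second order condition. Kanzow and Steck [7] used the ordinary second order condition and the strict Robinson qualification. Wang and Ding [16] allowed nonunique multipliers under a calmness assumption, following Fernández and Solodov [4] in nonlinear programming. Rockafellar [11] and Wang, Ding, Zhang and Zhao [17] worked with variational sufficiency. All these results impose a second order condition at a single multiplier. Some such condition is inherent in the saddle points of $F$; see Shapiro and Sun [13] and Dolgopolik [3]. In general, however, different critical directions need different multipliers [1, 2]. Zheng and Ding [18] give conditions that exclude this. We know of no earlier analysis of (1.3).

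Our results are as follows. In the first three, $\tau$ is large and the subproblems are solved on a compact neighborhood in which the solution is unique.

1. The eigenvalue method converges if each nonzero critical direction has positive curvature for *some* multiplier, provided these multipliers can be chosen with a common trace. The nonstrict form of this condition is necessary. With an error bound and a locally uniform form of the condition, the convergence factor is $O(1/\tau)$ (Theorem 12).
2. Under strict complementarity, near relatively interior multipliers satisfying the second order condition, the method terminates or has an explicit asymptotic factor $\nu/(\nu+d\tau)$ (Theorem 13).
3. Under nondegeneracy, strict complementarity and second order sufficiency, its root convergence factor from $u^0=0$ is at most the worst-case local factor of the matrix method (Theorem 14).
4. For minimizing the largest eigenvalue of a continuous matrix function on a compact set, the objective errors after the first step sum to at most $1/(2\tau)$, for every $\tau>0$ (Theorem 17).

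On problems covered by our rate estimate, the matrix method can fail to converge, or fail to converge linearly, for every $\tau$ (Examples 15 and 16). The price is a nonsmooth subproblem. We assume throughout that it is solved exactly, and our comparisons count outer iterations only.

We write $A\bullet B=\mathrm{Tr}(AB)$ on the space $\mathcal S^m$ of symmetric matrices. Norms are Euclidean or Frobenius, and $e_i$ are the coordinate vectors. The vector $\lambda(A)$ lists the eigenvalues in *nondecreasing* order, and $\lambda^\downarrow(A)$ lists them in the reverse order. Let

$$K_m=\{u\in\mathbf R^m\mid u_1\ge\dots\ge u_m\ge0\},\qquad s_j(u)=u_1+\dots+u_j .$$

The update of $u$ preserves $K_m$. For $d\le m$ we identify $K_d$ with $K_d\times\{0\}\subset K_m$. The function $s_j(U)=s_j(\lambda^\downarrow(U))$ is convex in $U$.

Section 2 contains the assumptions and the first and second order properties of $G$. Section 3 contains the algorithm, the convergence theorems and the examples.

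## 2 Properties of $G(x,u,\tau)$

### 2.1 Basic assumptions

Let $x^*$ be feasible. We translate it to the origin and put $f^*=f(x^*)$ and $g=\nabla f(x^*)$. Let $d=\dim\ker C(x^*)\ge1$, and let the columns of $E$ be an orthonormal basis of this kernel. Define

$$Jh=E^T(\nabla C(x^*)h)E,$$

$$q(h)=E^T\big(\nabla^2C(x^*)[h,h]-2(\nabla C(x^*)h)\,C(x^*)^\dagger\,(\nabla C(x^*)h)\big)E,$$

where $\dagger$ denotes the Moore–Penrose inverse.

We use the standard reduction to the kernel [2]. Partition $C(x)$ in an orthonormal basis beginning with $E$. Near $x^*$, the invariant subspace of the $d$ smallest eigenvalues is the range of $\binom{I}{Y}$, where $Y=-C_{22}^{-1}C_{21}+O(\|x\|^2)$ is a $C^2$ function of $x$. Let $B(x)\in\mathcal S^d$ represent $C(x)$ on this subspace in the orthonormal basis $\binom{I}{Y}(I+Y^TY)^{-1/2}$. Then $B$ is $C^2$, its eigenvalues are the $d$ smallest eigenvalues of $C(x)$, and it differs by $O(\|x\|^3)$ from the Schur complement $S(x)=C_{11}-C_{12}C_{22}^{-1}C_{21}$. Hence

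$$B(x)=Jx+\tfrac12q(x)+o(\|x\|^2). \tag{2.1}$$

The Lagrange multipliers at $x^*$ are the matrices $EUE^T$ with $U\in\Lambda$, where

$$\Lambda=\{U\in\mathcal S^d\mid U\succeq0,\ J^*U=g\}.$$

The critical cone is $\mathcal C=\{h\mid Jh\succeq0,\ g^Th=0\}$. The Hessian form of the Lagrangian, including the curvature term of the cone, is

$$Q(U,h)=h^T\nabla^2f(x^*)h-U\bullet q(h).$$

Uniformly for $U$ in bounded subsets of $\Lambda$,

$$f(x)-f^*=U\bullet B(x)+\tfrac12Q(U,x)+o(\|x\|^2). \tag{2.2}$$

**Assumptions.**

(i) $X$ is a compact neighborhood of $x^*$, and $x^*$ is the unique solution of (1.1) restricted to $X$.

(ii) There is $t\ge0$ such that $\Lambda_t=\{U\in\Lambda\mid\mathrm{Tr}\,U=t\}$ is nonempty and
$$\max_{U\in\Lambda_t}Q(U,h)>0\quad\text{for all }h\in\mathcal C\setminus\{0\}.$$

(iii) Strict complementarity holds: $\Lambda$ contains a positive definite matrix.

(iv) Nondegeneracy holds: $J$ maps onto $\mathcal S^d$.

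**Remark 1** Second order sufficiency at one multiplier implies (ii). Example 15 shows that the converse is false. By Lemma 9 with $p=0$, (ii) implies (i) for every small closed ball $X$. Assumptions (iii) and (iv) are used only for rates.

### 2.2 First order properties

For $u\in K_d$, the matrices whose spectrum is majorized by $u$ form the set

$$\mathcal U(u)=\{U\in\mathcal S^d\mid s_j(U)\le s_j(u)\ (j<d),\ \mathrm{Tr}\,U=s_d(u)\}.$$

This set is compact and convex, and its elements are positive semidefinite. The next lemma is classical [8, 9].

**Lemma 2** *For $u\in K_d$, $U\in\mathcal U(u)$ and $P\in\mathcal S^d$,*

$$U\bullet P-u^T\lambda(P)\ \ge\ \sum_{j<d}\big(s_j(u)-s_j(U)\big)\big(\lambda_{j+1}(P)-\lambda_j(P)\big)\ \ge\ 0. \tag{2.3}$$

*Moreover, $u^T\lambda(P)=\min_{U\in\mathcal U(u)}U\bullet P$.*

**Proof.** Apply the trace inequality $U\bullet P\ge\lambda^\downarrow(U)^T\lambda(P)$ and sum by parts. The minimum is attained by placing the $u_i$ on ordered eigenvectors of $P$. □

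**Remark 3** If $\lambda^\downarrow(U)=u\in K_m$, then $u-\tau\lambda(C(x))$ majorizes the spectrum of $U-\tau C(x)$, with equality for aligned eigenvectors [8]. Therefore
$$G(x,u,\tau)=\max\{F(x,U,\tau)\mid\lambda^\downarrow(U)=u\}.$$
In particular, $G$ is convex in $x$ when $f$ is convex and $C$ is affine.

Given a minimizer $\hat x$ of $G(\cdot,u,\tau)$, we write $\hat u=[u-\tau\lambda(C(\hat x))]_+$.

**Lemma 4** *Assume (i), and let $R,\epsilon>0$. The following holds for all sufficiently large $\tau$, uniformly in $u\in K_m$ with $\|u\|\le R$. Every minimizer $\hat x$ of $G(\cdot,u,\tau)$ on $X$ satisfies $\|\hat x\|<\epsilon$ and $\hat u\in K_d$. Replacing $u_{d+1},\dots,u_m$ by zeros changes neither the minimizers nor $\hat u$.*

**Proof.** Since $G(\hat x,u,\tau)\le G(x^*,u,\tau)\le f^*$,

$$f(\hat x)+\frac\tau2\big\|[u/\tau-\lambda(C(\hat x))]_+\big\|^2\le f^*+\frac{R^2}{2\tau}.$$

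As $\tau\to\infty$, every cluster point of such minimizers is feasible with value at most $f^*$, so it equals $x^*$. If $d<m$, shrink $\epsilon$ so that $\lambda_{d+1}(C(x))\ge\delta>0$ for $\|x\|\le\epsilon$. For $\tau\ge R/\delta$, the positive parts with $i>d$ in (1.3) vanish on this ball. □

It therefore suffices to consider $u\in K_d$. For such $u$ and for $x$ near $x^*$, formula (1.3) holds with $B$ and $d$ in place of $C$ and $m$.

**Proposition 5** *Let $u\in K_d$, and let $\hat x$ be a local minimizer of $G(\cdot,u,\tau)$ near $x^*$. Then there is $W\in\mathcal U(\hat u)$ such that*

$$\nabla f(\hat x)=\nabla B(\hat x)^*W,\qquad W\bullet B(\hat x)=\hat u^T\lambda(B(\hat x)). \tag{2.4}$$

**Proof.** The function $y\mapsto\frac1{2\tau}\|[u-\tau y]_+\|^2$ has gradient $-\hat u$ at $y=\lambda(B(\hat x))$, and $\lambda$ is Lipschitz. By Lemma 2,
$$G(\hat x+h,u,\tau)-G(\hat x,u,\tau)=\psi(h)-\psi(0)+o(\|h\|),$$
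where
$$\psi(h)=\max_{W\in\mathcal U(\hat u)}\big\{\nabla f(\hat x)^Th-W\bullet(B(\hat x)+\nabla B(\hat x)h)\big\}.$$
Since $\psi$ is convex, $0\in\partial\psi(0)$. This subdifferential consists of the vectors $\nabla f(\hat x)-\nabla B(\hat x)^*W$ for which $W$ attains the maximum at $h=0$. □

The multipliers of the eigenvalue method should thus be sought in

$$D=\{u\in K_d\mid\Lambda(u)\ne\emptyset\},\qquad\text{where }\Lambda(u)=\Lambda\cap\mathcal U(u).$$

In the next two lemmas we assume $\Lambda\neq\emptyset$ and fix $U^\circ\in\Lambda$ of maximal rank $r$.

**Lemma 6** *The set $D$ is closed and convex. If the trace is not constant on $\Lambda$, then $\mathrm{aff}\,D=\mathbf R^r\times\{0\}$. If the trace is constantly $t$, then $\mathrm{aff}\,D=\{u\in\mathbf R^r\times\{0\}\mid s_d(u)=t\}$.*

*Under (iii), each $u\in\mathrm{ri}\,D$ has $u_d>0$ and admits $U^\sharp\in\Lambda(u)$ with $s_j(U^\sharp)<s_j(u)$ for all $j<d$.*

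**Proof.** The graph of $\Lambda(\cdot)$ is closed and convex, and $\|U\|\le s_d(u)$ on it. So $D$ is closed and convex. If $U\in\Lambda(u)$, then $s_r(u)\ge s_r(U)=s_d(u)$, whence $u_i=0$ for $i>r$.

Put $w=\lambda^\downarrow(U^\circ)$ and $a^j=\frac1j(e_1+\dots+e_j)-\frac1r(e_1+\dots+e_r)$ for $1\le j\le r$. Then $w+\alpha a^j\in D$ for small $\alpha\ge0$. The $a^j$ span the vectors of $\mathbf R^r\times\{0\}$ with zero sum, and $s_d$ takes the same values on $D$ as the trace does on $\Lambda$. This determines $\mathrm{aff}\,D$.

If $r=d$ and $\alpha>0$ is small, then $w'=w+\alpha a^1$ has positive entries and $s_j(w')>s_j(U^\circ)$ for $j<d$. Write $u\in\mathrm{ri}\,D$ as $\beta w'+(1-\beta)u'$ with $u'\in D$ and $0<\beta<1$. Take $U^\sharp=\beta U^\circ+(1-\beta)U'$ with $U'\in\Lambda(u')$. □

By a *ball* we now mean a set $N=\{u\in K_d\mid\|u-u^*\|\le\delta\}$ with center $u^*\in D$ and $\delta>0$. We say that the *error bound* holds on $N$ if, for some $c_0$,

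$$\mathrm{dist}(u,D)\le c_0\|J^*W-g\|\quad\text{for all }u\in N,\ W\in\mathcal U(u). \tag{2.5}$$

**Lemma 7** *(a) Under (iii), the error bound holds on every ball.*

*(b) Suppose that some $h\in\mathcal C$ has $\mathrm{rank}\,Jh=d-r$. Suppose also that the trace is not constant on $\Lambda$ or that $I$ is in the range of $J$. Then the error bound holds on all sufficiently small balls about any point of $\mathrm{ri}\,D$.*

**Proof.** Put $\eta=\|J^*W-g\|$.

(a) Choose $W'$ with $J^*W'=g$ and $\|W'-W\|\le c_1\eta$, where $c_1$ depends only on $J$. Then $W'\succeq-c_1\eta I$. With $\alpha=c_1\eta/(c_1\eta+\lambda_1(U^\circ))$, the matrix $U=(1-\alpha)W'+\alpha U^\circ$ lies in $\Lambda$, and $\|U-W\|=O(\eta)$. Hence $u$ violates the linear system

$$v\in K_d,\qquad s_j(v)\ge s_j(U)\ (j<d),\qquad s_d(v)=\mathrm{Tr}\,U$$

by $O(\eta)$. This system has a fixed coefficient matrix, is solved by $\lambda^\downarrow(U)$, and has all its solutions in $D$. Hoffman's bound [6] gives (2.5).

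(b) If $r<d$, Lemma 2 gives
$$\eta\|h\|\ge W\bullet Jh\ge u^T\lambda(Jh)\ge\lambda_{r+1}(Jh)\sum_{i>r}u_i.$$
If $Jz=I$, then every multiplier has trace $g^Tz$, and $|s_d(u)-g^Tz|\le\eta\|z\|$. By Lemma 6, $\mathrm{dist}(u,\mathrm{aff}\,D)=O(\eta)$ under either alternative. Near a point of $\mathrm{ri}\,D$ this distance equals $\mathrm{dist}(u,D)$. □

### 2.3 Second order properties

For $u\in D$ define

$$\Theta(u,h)=\max_{U\in\Lambda(u)}Q(U,h),\qquad\mu(u)=\min\{\Theta(u,h)\mid h\in\mathcal C,\ \|h\|=1\},$$

with $\mu\equiv1$ if $\mathcal C=\{0\}$. We have $\Lambda(te_1)=\Lambda_t$ and $\Lambda(u)\subset\Lambda_{s_d(u)}$. So (ii) says precisely that $\mu$ is positive somewhere on $D$.

**Lemma 8** *For $u\in D$ and $h\in\mathbf R^n$,*

$$\Theta(u,h)=\inf_z\big\{g^Tz+h^T\nabla^2f(x^*)h-u^T\lambda(Jz+q(h))\big\}. \tag{2.6}$$

*Consequently $\Theta(\cdot,h)$ and $\mu$ are concave on $D$ and continuous on $\mathrm{ri}\,D$. Under (ii), the set $D^+=\{u\in\mathrm{ri}\,D\mid\mu(u)>0\}$ is nonempty and open in $\mathrm{aff}\,D$.*

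**Proof.** By Lemma 2, the expression in braces equals $\max_{U\in\mathcal U(u)}\{Q(U,h)+(g-J^*U)^Tz\}$. Since $\mathcal U(u)$ is compact and convex, the minimax theorem gives (2.6). Its right side is an infimum of affine functions of $u$. The remaining claims are standard properties of finite concave functions. □

As in the second order theory of [2], we use (2.6) along the parabolas $x=\alpha h+\frac12\alpha^2z$, on which

$$\begin{aligned}f(x)&=f^*+\alpha g^Th+\tfrac12\alpha^2\big(g^Tz+h^T\nabla^2f(x^*)h\big)+o(\alpha^2),\\ B(x)&=\alpha Jh+\tfrac12\alpha^2\big(Jz+q(h)\big)+o(\alpha^2).\end{aligned} \tag{2.7}$$

The next two lemmas bound $f-f^*$ from below at all nearby points, and from above at stationary points.

**Lemma 9** *Let $\Omega\subset D$ be nonempty and bounded, with $\inf_\Omega\mu>0$. There are $\kappa,\gamma,\epsilon>0$ such that*

$$f(x)-f^*\ge\bar u^Tp+2\kappa\|x\|^2-\gamma\|p\|^2 \tag{2.8}$$

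*whenever $\bar u\in\Omega$, $\|x\|\le\epsilon$ and $p\le\lambda(B(x))$ componentwise.*

**Proof.** Otherwise there are $\bar u^j\in\Omega$, $x^j\to0$ and $p^j\le\lambda(B(x^j))$ with
$$f(x^j)-f^*<(\bar u^j)^Tp^j+\|x^j\|^2/j-j\|p^j\|^2.$$
Here $x^j\ne0$, since $x^j=0$ would give $p^j\le0$. Any choice of $U_j\in\Lambda(\bar u^j)$ is bounded, and Lemma 2 gives $b_j:=U_j\bullet B(x^j)-(\bar u^j)^Tp^j\ge0$. By (2.2),

$$b_j+j\|p^j\|^2+\tfrac12Q(U_j,x^j)\le o(\|x^j\|^2). \tag{2.9}$$

Thus $p^j=o(\|x^j\|)$ and $b_j=O(\|x^j\|^2)$, and (2.2) yields $f(x^j)-f^*=o(\|x^j\|)$. Pass to a subsequence with $x^j/\|x^j\|\to h$. Then $g^Th=0$, and $B(x^j)\succeq-\|p^j\|I$ gives $Jh\succeq0$. So $h\in\mathcal C$. Now choose $U_j$ with $Q(U_j,h)\ge\inf_\Omega\mu$. Dividing (2.9) by $\|x^j\|^2$ gives a contradiction. □

**Lemma 10** *Given $M,\kappa>0$, there are $\gamma',\epsilon'>0$ with the following property. Suppose that $\|x\|\le\epsilon'$, $\pi\ge0$, $W\succeq0$, $\|W\|\le M$, and*
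$$\nabla f(x)=\nabla B(x)^*W,\qquad B(x)\succeq-\pi I,\qquad|W\bullet B(x)|\le M\pi.$$
*Then*

$$f(x)-f^*\le W\bullet B(x)+\kappa\|x\|^2+\gamma'\pi^2. \tag{2.10}$$

**Proof.** Suppose that $(x^j,W_j,\pi_j)$ satisfy the hypotheses and violate (2.10) with $\gamma'=j$, where $x^j\to0$. Necessarily $x^j\ne0$. Put $\ell_j=f-f^*-W_j\bullet B$. Then $\ell_j(0)=0$ and $\nabla\ell_j(x^j)=0$. The Hessians of the $\ell_j$ are uniformly bounded and equicontinuous near $0$. Expanding $\ell_j$ and $\nabla\ell_j$ at $0$ therefore gives

$$\nabla\ell_j(0)=O(\|x^j\|),\qquad\ell_j(x^j)=\tfrac12\nabla\ell_j(0)^Tx^j+o(\|x^j\|^2).$$

The violation reads $\ell_j(x^j)>\kappa\|x^j\|^2+j\pi_j^2$. Hence $\pi_j=o(\|x^j\|)$, and then $f(x^j)-f^*=o(\|x^j\|)$. As before, along a subsequence $x^j/\|x^j\|\to h\in\mathcal C$. Since $\nabla\ell_j(0)^Th=-W_j\bullet Jh\le0$,

$$\nabla\ell_j(0)^Tx^j\le\nabla\ell_j(0)^T\big(x^j-\|x^j\|h\big)=o(\|x^j\|^2).$$

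This contradicts $\ell_j(x^j)>\kappa\|x^j\|^2$. □

Together these bounds give a distance inequality of the kind familiar from the convex theory [10].

**Proposition 11** *Assume (i). Let $\Omega$ be as in Lemma 9, and let $R>0$. There are $\kappa,\Gamma,\tau_0>0$ such that the following holds for $\tau\ge\tau_0$, for $u\in K_d$ with $\|u\|\le R$, and for every minimizer $\hat x$ of $G(\cdot,u,\tau)$ on $X$. With $p=(u-\hat u)/\tau$, every $\bar u\in\Omega$ satisfies*

$$(\hat u-\bar u)^Tp\ge\kappa\|\hat x\|^2-\Gamma\|p\|^2, \tag{2.11}$$

$$\|\hat u-\bar u\|^2+\tfrac12\|\hat u-u\|^2+2\kappa\tau\|\hat x\|^2\le\|u-\bar u\|^2. \tag{2.12}$$

**Proof.** By Lemma 4, increasing $\tau_0$ places $\hat x$ in any prescribed neighborhood of $x^*$. We have $p=\min\{\lambda(B(\hat x)),u/\tau\}$ componentwise, and

$$G(\hat x,u,\tau)=f(\hat x)-u^Tp+\tfrac\tau2\|p\|^2\le f^*.$$

For $\tau\ge4\gamma$, this and (2.8) give $\frac\tau4\|p\|^2\le(u-\bar u)^Tp$, so $\|\hat u-u\|\le4\|u-\bar u\|$. Hence $s_d(\hat u)\le M$, where $M$ depends only on $R$ and $\Omega$.

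Take $W$ from Proposition 5; then $\|W\|\le M$. Since $p_i=\lambda_i(B(\hat x))$ whenever $\hat u_i>0$, we have $W\bullet B(\hat x)=\hat u^Tp$. So Lemma 10 applies with $\pi=\|p\|$. Combining (2.10) with (2.8) gives (2.11) with $\Gamma=\gamma+\gamma'$. Finally,
$$\|u-\bar u\|^2=\|\hat u-\bar u\|^2+2\tau(\hat u-\bar u)^Tp+\tau^2\|p\|^2,$$
and (2.12) follows for $\tau\ge4\Gamma$. □

## 3 The eigenvalue method and its convergence

**Algorithm**

**Step 0** Choose $\tau>0$ and $u^0\in K_m$, for instance $u^0=0$. Put $k=0$.

**Step 1** Find any $x^k\in\operatorname{argmin}_{x\in X}G(x,u^k,\tau)$.

**Step 2** Put $u^{k+1}=[u^k-\tau\lambda(C(x^k))]_+$.

**Step 3** If $u^{k+1}=u^k$, stop. Otherwise increase $k$ by one and return to Step 1.

At termination, $x^k$ is feasible and $f(x^k)=G(x^k,u^k,\tau)$. Since $G\le f$ at feasible points, $x^k$ then solves (1.1) on $X$. In that case we regard the sequences as constant from then on.

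**Theorem 12** *Assume (i).*

*(a) Suppose (ii) holds. For every $R>0$ there is $\tau_0$ such that, whenever $\tau\ge\tau_0$ and $\|u^0\|\le R$, we have $\sum_k\|x^k-x^*\|^2<\infty$ and $u^k\to u^\infty$ for some $u^\infty\in D$.*

*(b) Let $N$ be a ball on which the error bound holds and for which $\inf_{N\cap D}\mu>0$. There are $c,\tau_0$ such that, for $\tau\ge\tau_0$ and $u^0\in N$, all $u^k$ lie in $N$ and*

$$\|x^k-x^*\|+\mathrm{dist}(u^{k+1},D)\le c\tau^{-1}\,\mathrm{dist}(u^k,D), \tag{3.1}$$

$$\|u^{k+1}-u^\infty\|\le3c\tau^{-1}\|u^k-u^\infty\|. \tag{3.2}$$

*(c) Conversely, suppose that for some $\tau>0$ the algorithm generates $x^k\to x^*$ and $u^k\to u^\infty$. Then $u^\infty\in D$, and (ii) holds with $t=s_d(u^\infty)$ and with $\ge$ in place of $>$.*

Under (i)–(iii), Lemmas 7 and 8 show that (b) applies to all small balls about any point of $D^+$. Under (i)–(iv), $\Lambda$ is a singleton and $\mu$ is constant, so (b) applies to every ball.

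**Proof.** **(a)** By Lemma 4 we may take $u^0\in K_d$. Since $\mu(te_1)>0$ and $\mu$ is concave, it stays positive when we move slightly from $te_1$ toward any given point of $D$. So there is a finite set $\Omega\subset D$ containing $te_1$, with $\mu>0$ on $\Omega$ and $\mathrm{aff}\,\Omega=\mathrm{aff}\,D$.

Apply Proposition 11 with the radius $R+2t$. By (2.12) and induction, $\|u^k-te_1\|\le R+t$, so the proposition applies at every step. Thus $\sum_k\|x^k\|^2<\infty$, and $\|u^k-\bar u\|$ converges for each $\bar u\in\Omega$. Passing to the limit in (2.4) shows that all cluster points of $\{u^k\}$ lie in $D$. Two points of $\mathrm{aff}\,\Omega$ having the same distance to each point of $\Omega$ coincide. Hence $\{u^k\}$ converges.

**(b)** Apply Proposition 11 with $\Omega=N\cap D$ and with $R$ bounding $N$. Let $u\in N$. Taking $\bar u$ to be the center of $N$ in (2.12) gives $\hat u\in N$. The projection $\Pi_D$ onto $D$ is nonexpansive and fixes the center, so it maps $N$ into $\Omega$.

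By (2.4), $\|J^*W-g\|=O(\|\hat x\|)$ uniformly in $\tau$. So (2.5) gives $\mathrm{dist}(\hat u,D)\le c_1\|\hat x\|$. With $\bar u=\Pi_D\hat u$, inequality (2.11) yields
$$\kappa\|\hat x\|^2\le c_1\|\hat x\|\|p\|+\Gamma\|p\|^2,$$
and hence $\|\hat x\|\le c_2\|p\|$. With $\bar u=\Pi_Du$, inequality (2.12) yields
$$\tau\|p\|=\|\hat u-u\|\le\sqrt2\,\mathrm{dist}(u,D).$$
These estimates prove (3.1). For $\tau\ge2c$, summing the steps gives $\|u^{k+1}-u^\infty\|\le2\sqrt2\,\mathrm{dist}(u^{k+1},D)$, and (3.2) follows.

**(c)** In the limit, Step 2 gives $u^\infty\in K_d$, and Step 1 shows that $x^*$ minimizes $G(\cdot,u^\infty,\tau)$ on $X$ with value $f^*$. By Proposition 5, $u^\infty\in D$.

Let $h\in\mathcal C$, and use (2.7) with $\alpha\downarrow0$. The function $G$ is nonincreasing in each eigenvalue, so deleting the term $\alpha Jh\succeq0$ from $B(x)$ cannot decrease it. Therefore

$$0\le G(x,u^\infty,\tau)-f^*\le\tfrac12\alpha^2\big\{g^Tz+h^T\nabla^2f(x^*)h-(u^\infty)^T\lambda(Jz+q(h))\big\}+o(\alpha^2).$$

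As $z$ is arbitrary, (2.6) gives $\Theta(u^\infty,h)\ge0$. Finally, $\Lambda(u^\infty)\subset\Lambda_t$. □

Near $D^+$, the asymptotic behavior is governed by the sum of the multipliers.

**Theorem 13** *Assume (i)–(iii). Let $N$ be a sufficiently small ball about a point of $D^+$, let $\tau$ be sufficiently large, and let $u^0\in N$.*

*(a) If the trace is not constant on $\Lambda$, then $x^0=x^*$ and the algorithm stops.*

*(b) If the trace is constantly $t$ on $\Lambda$, then $\mathrm{dist}(u^k,D)=|s_d(u^k)-t|/\sqrt d$. Either the algorithm stops, or*

$$\lim_{k\to\infty}\frac{s_d(u^{k+1})-t}{s_d(u^k)-t}=\frac{\nu}{\nu+d\tau},\qquad\text{where }\ \nu=\min_{Jh=I}\ \max_{U\in\Lambda(u^\infty)}Q(U,h).$$

**Proof.** Choose the radius so small that all points of $\mathrm{aff}\,D$ within that distance of the center lie in $D^+$. Then Theorem 12(b) applies. By (3.1), the algorithm stops at $x^*$ as soon as $u^k\in D$. In case (a), Lemma 6 gives $\mathrm{aff}\,D=\mathbf R^d$, so $u^0\in D$.

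In case (b), put $\alpha_k=s_d(u^k)-t$ and $\bar u^k=u^k-(\alpha_k/d)(1,\dots,1)^T$. Then $\bar u^k\in D^+$ is the projection of $u^k$ onto $D$. Suppose that the algorithm does not stop, so that $\alpha_k\ne0$ for all $k$.

By (iii), $\mathrm{aff}\,\Lambda=U^\circ+\ker J^*$. Constancy of the trace therefore puts $I$ in the range of $J$. The function $\Theta(u^\infty,\cdot)$ is continuous, even, homogeneous of degree two, and positive on $\ker J\setminus\{0\}$. So the minimum defining $\nu$ is attained at some $h^*$, and

$$Jh=\rho I\quad\Longrightarrow\quad g^Th=t\rho\ \text{ and }\ \Theta(u^\infty,h)\ge\nu\rho^2. \tag{3.3}$$

By Lemma 6, $u^\infty_d>0$. Hence, for $x=O(\alpha_k)$ and large $k$, the first $d$ positive parts in (1.3) can be removed, and

$$G(x,u^k,\tau)-f^*=\Phi_k(x)-\frac{\alpha_k}{d}\mathrm{Tr}\,B(x)+\frac\tau2\|B(x)\|^2, \tag{3.4}$$

where $\Phi_k(x)=f(x)-f^*-(\bar u^k)^T\lambda(B(x))$. By (2.2), every $U\in\Lambda(\bar u^k)$ satisfies

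$$\Phi_k(x)=\big[U\bullet B(x)-(\bar u^k)^T\lambda(B(x))\big]+\tfrac12Q(U,x)+o(\|x\|^2), \tag{3.5}$$

and the bracket is nonnegative.

By (3.1), $x^k/\alpha_k$ is bounded. Consider a subsequence on which it converges, say to $y$. At $x^k$ the left side of (3.4) is nonpositive, so $\Phi_k(x^k)\le O(\alpha_k^2)$. The matrix $U^\sharp$ that Lemma 6 associates with $u^\infty$ lies in $\Lambda(\bar u^k)$ for large $k$, and the gaps $s_j(\bar u^k)-s_j(U^\sharp)$, $j<d$, stay away from zero. Thus (3.5) and (2.3) give
$$\lambda_d(B(x^k))-\lambda_1(B(x^k))=O(\alpha_k^2).$$
Consequently $Jy=\rho I$ for some $\rho$.

Next use (3.5) with a matrix attaining $\Theta(\bar u^k,y)$. By Lemma 8, (3.3) and (3.4),

$$\liminf\ \alpha_k^{-2}\big(G(x^k,u^k,\tau)-f^*\big)\ge\varphi(\rho),\qquad\varphi(\sigma):=\tfrac12(\nu+d\tau)\sigma^2-\sigma.$$

For an upper bound, compare $x^k$ with $x=\alpha_k\sigma h^*+\frac12\alpha_k^2z$. By (2.7), the first order part of $B(x)$ is $\alpha_k\sigma I$, which shifts all eigenvalues equally. The first order terms in $\Phi_k(x)$ cancel, because $g^Th^*=t=s_d(\bar u^k)$. Pass to the limit in (3.4), and then take the infimum over $z$ using (2.6). This bounds the corresponding upper limit by $\varphi(\sigma)$ for every $\sigma\in\mathbf R$.

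So $\rho$ minimizes $\varphi$, and $\rho=1/(\nu+d\tau)$ for every subsequence considered. Finally,
$$\alpha_{k+1}=\alpha_k-\tau\,\mathrm{Tr}\,B(x^k)=\alpha_k\big(1-d\tau\rho+o(1)\big).\qquad\square$$

We now compare the two methods in the regular case. Under (ii)–(iv), $\Lambda=\{U^*\}$ with $U^*\succ0$. Let $\theta_F(\tau)$ be the spectral radius of the derivative, at $EU^*E^T$, of the local multiplier update of the matrix method. It is the worst-case asymptotic factor of that method.

**Theorem 14** *Assume (i)–(iv), and let $\tau$ be sufficiently large. If $u^0=0$, or if $\|u^0-\lambda^\downarrow(U^*)\|<\lambda_1(U^*)$, then*
$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\theta_F(\tau).$$

**Proof.** Suppose first that $u^0=0$. Near $x^*$, the function $G(x,0,\tau)=f(x)+\frac\tau2\|[-B(x)]_+\|^2$ is continuously differentiable. So $W=[-\tau B(x^0)]_+$ satisfies $\nabla f(x^0)=\nabla B(x^0)^*W$, and $\lambda^\downarrow(W)=u^1$. By Lemma 4 and (iv), $W\to U^*$ as $\tau\to\infty$. After one step we are therefore in the second case.

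In the second case, (2.12) with $\bar u=\lambda^\downarrow(U^*)$ keeps $u_d^k$ positive. Put $P_k=B(x^k)$, and take $W_k\in\mathcal U(u^{k+1})$ from Proposition 5. For $k\ge1$ we have $u^{k+1}=u^k-\tau\lambda(P_k)$, and Lemma 2 gives

$$W_{k-1}\bullet P_k\ge(u^k)^T\lambda(P_k)=W_k\bullet P_k+\tau\|P_k\|^2. \tag{3.6}$$

Define a self-adjoint operator $V$ on $\mathcal S^d$ by $P\bullet VP=\min\{Q(U^*,h)\mid Jh=P\}$. By Theorem 12 and (iv), $(x^k,W_k)\to(x^*,U^*)$. By (ii) and (iv), the implicit function theorem applies to the system $\nabla f(x)=\nabla B(x)^*W$, $B(x)=P$. It gives
$$x^k=O(\|P_k\|),\qquad W_k=U^*+VP_k+o(\|P_k\|).$$
Insert this in (3.6), and use the norm $\|P\|_\tau^2=P\bullet(V+\tau)P$. We obtain

$$\|P_k\|_\tau\le(\theta+o(1))\|P_{k-1}\|_\tau,\qquad\theta=\max_i\frac{|\nu_i|}{\nu_i+\tau},$$

where the $\nu_i$ are the eigenvalues of $V$.

It remains to show that $\theta\le\theta_F(\tau)$. Let $v(Z)$ be the local optimal value of $f$ subject to $C(x)\succeq Z$. Under (ii)–(iv), for small $Z$ this problem has a locally unique KKT pair. The pair is continuously differentiable in $Z$, and its multiplier is $\nabla v(Z)$ [2, 12]. A matrix step from $U$ to $\hat U$ produces the KKT pair for $Z=(U-\hat U)/\tau$. Thus $\hat U=\nabla v(Z)$ and $U=\nabla v(Z)+\tau Z$. The derivative of the update is therefore $\tilde V(\tilde V+\tau)^{-1}$, where $\tilde V=\nabla^2v(0)$.

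For $Z=EPE^T$, the constraint is locally $S(x)\succeq P$, and by (iii) it holds with equality at the solution. Since $S$ also has the expansion (2.1), we get $Z\bullet\tilde VZ=P\bullet VP$. So $V$ is a compression of $\tilde V$, and each $\nu_i$ lies between the extreme eigenvalues of $\tilde V$. The function $|s|/(s+\tau)$ decreases on $(-\tau,0]$ and increases on $[0,\infty)$. Hence $\theta\le\theta_F(\tau)$. □

Without regularity the two methods can differ sharply. The first example is in the spirit of the degenerate programs of [1].

**Example 15** Let $m\ge2$, $1/m<\beta<1$, and $A(z)=zz^T-\beta\|z\|^2I$ for $z\in\mathbf R^m$. Minimize $\xi$ subject to $\xi I-A(z)\succeq0$. Since $\lambda_m(A(z))=(1-\beta)\|z\|^2$, the unique solution is $x^*=(z,\xi)=0$. Here $\Lambda$ consists of all positive semidefinite matrices of trace one, $\mathcal C=\{(z,0)\}$, and
$$Q(U,(z,0))=2(z^TUz-\beta\|z\|^2),\qquad\mu(u)=2(u_1-\beta).$$
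So (i)–(iii) hold, and Theorems 12 and 13 apply. Robinson's qualification holds as well. Yet no single multiplier makes $Q$ nonnegative on $\mathcal C$, because $\lambda_1(U)\le1/m<\beta$.

*For no $\tau>0$ and no $U^0$ do the iterates $x^k$ of the matrix method on $X$ converge to $x^*$.* If they did, stationarity in $\xi$ would give $U^k\in\Lambda$ for large $k$. For a cluster point $U$, the point $x^*$ would then minimize $F(\cdot,U,\tau)$ on $X$, with value $0$. But
$$F((z,0),U,\tau)\le U\bullet A(z)+\tfrac\tau2\|A(z)\|^2<0$$
for every sufficiently small eigenvector $z$ belonging to $\lambda_1(U)$.

**Example 16** Minimize $\xi+\frac12z^2$ subject to $\mathrm{diag}(\xi,\xi+z)\succeq0$, where $(z,\xi)\in\mathbf R^2$. The solution is $0$, the only multiplier is $U^*=\mathrm{diag}(1,0)$, and $D=\{e_1\}$. Assumptions (i) and (ii) hold, while (iii) fails. Lemma 7(b) applies with $h=(1,0)$, and $J(0,1)=I$. So for large $\tau$ the eigenvalue method converges with asymptotic factor $O(1/\tau)$.

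For the matrix method on $\mathbf R^2$, stationarity gives $\mathrm{Tr}\,\hat U=1$ and $z=\hat U_{22}$. Together with the update, these conditions say that $\hat U$ minimizes $\frac12W_{22}^2+\frac1{2\tau}\|W-U\|^2$ over the disc
$$\Big\{W=\begin{pmatrix}1-a&b\\ b&a\end{pmatrix}\ \Big|\ b^2\le a(1-a)\Big\}.$$
Let $U$ lie on the boundary of the disc, with $0<a<\min\{1/2,2/\tau\}$. Then $\|U-U^*\|^2=2a$. The unconstrained minimizer $(2a/(2+\tau),b)$ lies outside the disc, so $\hat U$ is again on the boundary. Comparison with $W=U$ gives $\hat U_{22}\le a$ and
$$\|\hat U-U\|\le\sqrt\tau\,a=\tfrac12\sqrt\tau\,\|U-U^*\|^2<\|U-U^*\|.$$
Thus $\hat U\ne U^*$, and the argument repeats. Each step is bounded by a fixed multiple of the squared error. So for every $\tau$ there are starting points arbitrarily close to $U^*$ from which $\{U^k\}$ does not converge linearly to $U^*$.

Our last result needs no differentiability, no convexity and no threshold for $\tau$. We drop Assumptions (i)–(iv) and let $f^*$ be the optimal value of (1.1) on $X$.

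**Theorem 17** *Let $\tau>0$ be arbitrary.*

*(a) Let $A:Z\to\mathcal S^m$ be continuous on a nonempty compact set $Z$. Apply the algorithm with $X=Z\times\mathbf R$, $f(z,\xi)=\xi$ and $C(z,\xi)=\xi I-A(z)$. Then, for every $u^0\in K_m$, the sequence $\{u^k\}$ converges and*
$$\sum_{k\ge1}\Big(\lambda_m(A(z^k))-\min_{z\in Z}\lambda_m(A(z))\Big)\le\frac1{2\tau}.$$

*(b) Let $f$ and $C$ be continuous on a compact set $X$ containing a feasible point. Suppose that an exact penalty exists, that is, $f+t[-\lambda_1(C)]_+\ge f^*$ on $X$ for some $t\ge0$. Apply the algorithm to the equivalent constraint $\mathrm{diag}(C(x),0)\succeq0$. Then, for every $u^0\in K_{m+1}$, the sequence $\{u^k\}$ converges and*
$$\sum_{k\ge0}\Big(|f(x^k)-f^*|+[-\lambda_1(C(x^k))]_+\Big)<\infty.$$

Part (b) is akin to the sharp Lagrangian method of Gasimov [5], with $u_1^k$ playing the role of its increasing penalty coefficient.

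**Proof.** The minimizers exist by compactness and, in (a), by coercivity in $\xi$. Let $l_k$ be the smallest eigenvalue at $x^k$ of the constraint matrix used by the algorithm. Put $t=1$ in (a). In both cases
$$\varepsilon_k:=f(x^k)-f^*-t\,l_k\ge0,$$
and in (a) this number is the $k$th term of the stated series. We have
$$G(x^k,u^k,\tau)=f(x^k)+\frac{\|u^{k+1}\|^2-\|u^k\|^2}{2\tau}\le f^*,\qquad u_1^{k+1}\ge u_1^k-\tau l_k.$$
Consequently

$$\|u^{k+1}-te_1\|^2+2\tau\varepsilon_k\le\|u^k-te_1\|^2. \tag{3.7}$$

Thus $\{u^k\}$ is bounded and $\sum_k\varepsilon_k<\infty$.

In (a), stationarity in $\xi$ gives $s_m(u^k)=1$ for $k\ge1$. Hence $\|u^1\|^2\le u_1^1$ and $\|u^1-e_1\|^2\le1$, so (3.7) gives the stated bound. Also $l_k\le0$ for $k\ge1$, since otherwise Step 2 would strictly decrease $s_m(u^k)$. In (b), $l_k=-[-\lambda_1(C(x^k))]_+\le0$.

In both cases, then, $u_1^{k+1}=u_1^k+\tau|l_k|$ for $k\ge1$, and boundedness gives $\sum_k|l_k|<\infty$. Every coordinate of $u^k$ is nonnegative and increases by at most $\tau|l_k|$ in step $k$, so it converges. Finally, $|f(x^k)-f^*|\le\varepsilon_k+t|l_k|$. □

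## References

[1] Anitescu, M., (2000) *Degenerate nonlinear programming with a quadratic growth condition*, SIAM J. Optim., 10:1116–1135.

[2] Bonnans, J.F. and Shapiro, A., (2000) *Perturbation Analysis of Optimization Problems*, Springer, New York.

[3] Dolgopolik, M.V., (2024) *Convergence analysis of primal-dual augmented Lagrangian methods and duality theory*, arXiv:2409.13974.

[4] Fernández, D. and Solodov, M.V., (2012) *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM J. Optim., 22:384–407.

[5] Gasimov, R.N., (2002) *Augmented Lagrangian duality and nondifferentiable optimization methods in nonconvex programming*, J. Global Optim., 24:187–203.

[6] Hoffman, A.J., (1952) *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49:263–265.

[7] Kanzow, C. and Steck, D., (2019) *Improved local convergence results for augmented Lagrangian methods in $C^2$-cone reducible constrained optimization*, Math. Program., 177:425–438.

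[8] Marshall, A.W., Olkin, I. and Arnold, B.C., (2011) *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, New York.

[9] Overton, M.L. and Womersley, R.S., (1993) *Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices*, Math. Program., 62:321–357.

[10] Rockafellar, R.T., (1976) *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1:97–116.

[11] Rockafellar, R.T., (2023) *Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming*, Math. Program., 199:375–420.

[12] Shapiro, A., (1997) *First and second order analysis of nonlinear semidefinite programs*, Math. Program., 77:301–320.

[13] Shapiro, A. and Sun, J., (2004) *Some properties of the augmented Lagrangian in cone constrained optimization*, Math. Oper. Res., 29:479–491.

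[14] Sun, D., Sun, J. and Zhang, L., (2008) *The rate of convergence of the augmented Lagrangian method for nonlinear semidefinite programming*, Math. Program., 114:349–391.

[15] Sun, J., Zhang, L.-W. and Wu, Y., *Some properties of the augmented Lagrangian in nonlinear semidefinite optimization*, manuscript.

[16] Wang, S. and Ding, C., (2021) *Local convergence analysis of augmented Lagrangian method for nonlinear semidefinite programming*, arXiv:2110.10594.

[17] Wang, S., Ding, C., Zhang, Y. and Zhao, X., (2022) *Strong variational sufficiency for nonlinear semidefinite programming and its implications*, arXiv:2210.04448.

[18] Zheng, X. and Ding, C., (2026) *Joint error bounds and quadratic growth in nonlinear semidefinite programming*, arXiv:2612.26632.
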